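# Repeated generation of random linear extensions by an electrically tuned billiard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial order on $n$ items is given, with $m$ cover relations once a least and a greatest element are adjoined. After polynomial-time preprocessing, nearly independent and nearly uniform linear extensions are generated at an expected cost of $n^{1+o(1)}$ each if the cover graph is planar or excludes any fixed minor. For an arbitrary order the cost is $mn^{1/4}$ each. Costs count exact real operations and omit logarithmic factors. The generator is a reflecting random walk with long steps. It rests on a sharp inequality: the covariance of a uniform point of an order polytope is dominated by the Green function of an explicit electrical network.

## 1. Introduction

A panel has compared some pairs among $n$ wines, and its verdicts are consistent. If all rankings that agree with the verdicts are equally likely, what is the chance that a given wine comes seventeenth? Such questions are answered by simulation. To estimate a probability near $1/n$ to within one percent takes about $10^4n$ rankings, all drawn from the same partial order. The figure that matters is then the cost of one more ranking.

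Let $P$ be a partial order on $n\ge2$ items. Adjoin a least element $\hat0$ and a greatest element $\hat1$, and let $E$ be the set of the $m$ cover relations $e=(u,v)$, $u<v$, of the enlarged order. The *cover graph* is formed by the cover relations among the original items. For $x\in\mathbb R^n$ put $x_{\hat0}=0$ and $x_{\hat1}=1$, and define the *gaps*
$$g_e(x)=x_v-x_u=a_e\cdot x+b_e .$$
The order polytope $K=\{x: g_e(x)\ge0\text{ for all }e\}$ has one facet for each $e$ [Stanley (1986)]. Let $X$ have the uniform law $\mu$ on $K$, with covariance matrix $\Gamma$. The ranks $\pi(v)$ of the coordinates of $X$ form a uniform linear extension. Set $\pi(\hat0)=0$ and $\pi(\hat1)=n+1$.

Matthews (1991) generated a linear extension with about $n^8$ short steps of a reflecting random walk, and suggested that much longer steps should be possible. Later work turned to walks on permutations. Bubley and Dyer (1999) reached variation distance $\delta$ in $O(n^3\log(n/\delta))$ steps, and Huber (2006) gave an exact sampler of similar cost. The best published bound I know of is $O(n^2\log(n/\delta))$ operations per sample, due to Wang (2026).

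This paper returns to the reflecting walk. Its steps are long, as in the billiard walk of Gryazina and Polyak (2014), and their distribution is fitted to $P$. The fit uses the mean $h_e$ of $g_e(X)$ and its density $\rho_e$ at zero:
$$h_e=\frac{\mathbb E[\pi(v)-\pi(u)]}{n+1},\qquad \rho_e=n\,\mathbb P\big(\pi(v)=\pi(u)+1\big).$$
The products $p_e=\rho_eh_e$ sum to $n$.

Suppose $k$ samples are wanted, with error $\delta\le1/2$. Put $\ell=\log(nk/\delta)$. The notation $\tilde O$ hides powers of $\ell$, and $c,C$ denote positive absolute constants. Time counts exact operations on real numbers and draws of uniform or normal variables.

**THEOREM 1.** *One can generate $k$ linear extensions of $P$, with joint law within $\delta$ in variation distance of $k$ independent uniform ones, in expected time*
$$\tilde O(n^3+mnM)+\tilde O(kM).$$
*The cost $M$ per sample may be taken to be*

*(a) $M=n\exp\big(C\sqrt{\log n\,\log 2D}\big)$, if a number $D\in[1,n]$ is given such that every minor of the cover graph has at most $D$ times as many edges as vertices;*

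*(b) $M=mn^{1/4}$, for every $P$;*

*(c) $M=m\sqrt B$, if $p_e\ge n/(Bm)$ for every $e$.*

In (a), $D$ is bounded on any class that excludes a fixed minor, and $D=3$ serves for planar graphs. This includes standard Young tableaux of all skew shapes. The exponent in $M=n^{1+o(1)}$ is optimal, since each output has length $n$.

The theorem has two limitations. The preprocessing bound is at least cubic, so nothing is gained for a single sample. Also, (b) improves on the quadratic bound only for $m$ below about $n^{7/4}$. I have not proved an almost linear bound for all orders.

The choice of step rests on the following inequality.

**THEOREM 2.** *Let $L_*=\sum_e(\rho_e/h_e)\,a_ea_e^T$. Then*
$$\Gamma\preceq L_*^{-1}\qquad\text{and}\qquad \operatorname{tr}(L_*^{-1}\Gamma^{-1})\le Cn\log^2m .$$

Here $L_*$ is the Laplacian of a network in which $\hat0$ and $\hat1$ are grounded. Since $\mathbb E[X\mid\pi]=\pi/(n+1)$, the variance of $\pi(u)-\pi(v)$ is at most $1+1/n$ times the effective resistance between $u$ and $v$, when each cover relation has conductance
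$$\frac{\mathbb P(\text{its ends are consecutive})}{\mathbb E(\text{distance between its ends})}.$$
For a chain $\Gamma=\frac n{n+2}L_*^{-1}$, so the constant $1$ in Theorem 2 cannot be lowered. Up to normalization, $L_*$ defines the ellipsoid of Lutwak, Yang and Zhang (2002), whose inequality runs the other way: $\Gamma\succeq L_*^{-1}/(n+2)$.

Section 2 proves Theorem 2. Section 3 builds a step distribution for which a reflection costs $\tilde O(1)$. Section 4 shows that $O(\ell)$ steps suffice between outputs. Section 5 locates the reflections, and Section 6 assembles the generator. Borrowed ideas are credited where they are used.

Some standard facts are needed [see Barlow and Proschan (1975) and Lovász and Vempala (2007)].

- A nonnegative log-concave variable with mean $h$ has standard deviation at most $h$, and is at most $y$ with probability at most $y/h$. In particular $a_e^T\Gamma a_e\le h_e^2$.
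- A standardized log-concave variable has tails at most $Ce^{-cy}$.
- A log-concave density on $\mathbb R^2$ with identity covariance is at most $C$.
- A convex body with identity covariance has diameter at most $2(n+1)$.

Finally, $\Gamma\succeq cn^{-2}I$, by conditioning on $\pi$ and using the formula for a chain.

## 2. A covariance inequality for polyhedra

In this section $K$ may be any convex polytope with interior and with $m$ facets $\{g_e=0\}$. As I recall it, Proposition 2.1 and the duality argument after it are the core of OpenAI's (2026) proof of the logarithmic Brunn–Minkowski inequality, where they are applied to even measures. I claim no priority for them. They are needed here for centered measures, and full proofs are given.

Let $e^{-V}$ be a probability density on $\mathbb R^n$ with mean zero, where $V$ is smooth and $H=D^2V\succeq\varepsilon I$. Expectations in the next two propositions refer to this density. There is a smooth convex $\psi$, with $\nabla\psi$ a diffeomorphism of $\mathbb R^n$, such that $G=D^2\psi$ satisfies
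$$\log\det G=x\cdot\nabla\psi-\psi-V,\qquad G\succeq\varepsilon I. \tag{2.1}$$
This $\psi$ is the Legendre transform of the moment potential of Cordero-Erausquin and Klartag (2015). Smoothness comes from Caffarelli's regularity theory. For the bound on $G$ see Klartag (2014) and Fathi (2019).

Put $\tau=G^{-1}$ and $\delta_i=\tau_{ij}\partial_j$, summing over repeated indices. The $\delta_i$ commute, being partial derivatives in the coordinates $\nabla\psi$. One differentiation of (2.1) gives $\partial_j(\tau_{ij}e^{-V})=-x_ie^{-V}$. Hence the adjoints in $L^2(e^{-V})$ are $\partial_i^*=-\partial_i+V_i$ and $\delta_i^*=-\delta_i+x_i$. Let
$$\mathcal A=\delta_i^*\partial_i=\partial_i^*\delta_i=-\tau_{ij}\partial_i\partial_j+x\cdot\nabla .$$
For $u\in C_c^\infty$ define
$$B=D^2u,\quad b=\tau B,\quad W=\tau B\tau,\quad Z_i=\partial_j^*W_{ij}=\delta_j^*b_{ij},\quad f=\partial_i^*Z_i .$$
Since $b_{ij}=\delta_i\partial_ju$ and $\delta_j^*\delta_i=\delta_i\delta_j^*-\tau_{ij}$, we have $Z_i=\delta_i(\mathcal A-1)u$ and $f=\mathcal A(\mathcal A-1)u$.

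**PROPOSITION 2.1.** $\ \mathbb Ef^2\ge \mathbb E\,Z^THZ+\mathbb E\operatorname{tr}(HWGW)$.

PROOF. Integration by parts gives $\mathbb Ef^2=\mathbb EZ^THZ+\mathbb E\operatorname{tr}(DZ)^2$. Both $DZ$ and $b$ are a symmetric matrix times $G$, so $\operatorname{tr}(DZ-b)^2\ge0$. It therefore suffices to show
$$2I_1-\mathbb E\operatorname{tr}b^2\ge I_2,\qquad\text{where } I_1=\mathbb E\,\partial_kZ_i\,b_{ki},\quad I_2=\mathbb E\operatorname{tr}(HWGW).$$
Differentiating $Z_i=\delta_j^*b_{ij}$ and integrating by parts,
$$I_1=\mathbb E\big[\partial_kb_{ij}\,\delta_jb_{ki}-\partial_k\tau_{jl}\,\partial_lb_{ij}\,b_{ki}+\operatorname{tr}b^2\big].$$
Write $G_k=\partial_kG$ and $N=WGW=\tau B\tau B\tau$. Two differentiations of (2.1) give $H_{ij}=G_{ij}+\operatorname{tr}(\tau G_i\tau G_j)+\mathcal AG_{ij}$, so
$$I_2=\mathbb E\big[\operatorname{tr}b^2+\operatorname{tr}(\tau G_i\tau G_j)N_{ij}+\tau_{kl}\operatorname{tr}(G_k\,\partial_lN)\big].$$

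These integrands are unchanged by linear changes of coordinates, so at a given point we may assume $\tau=I$. Put
$$T_{ijk}=u_{ijk},\quad S_{ijk}=\psi_{ijl}B_{lk},\quad s_1=|S|^2,\quad s_2=S_{ijk}S_{ikj}\le s_1 .$$
Then $\partial_k\tau=-G_k$, $\partial_kb_{ij}=T_{ijk}-S_{ikj}$, and
$$\partial_kN=T_kB+BT_k-G_kB^2-BG_kB-B^2G_k,\qquad T_k=\partial_kB .$$
The integrands of $I_1$ and $I_2$ become, respectively,
$$|T|^2-\langle T,S\rangle+|B|^2\qquad\text{and}\qquad |B|^2+2\langle T,S\rangle-s_1-s_2 .$$
The full symmetrization $\bar S$ of $S$ has $|\bar S|^2=(s_1+2s_2)/3$. So the integrand of $2I_1-\mathbb E\operatorname{tr}b^2-I_2$ is
$$2|T|^2-4\langle T,S\rangle+s_1+s_2=2|T-\bar S|^2+\tfrac13(s_1-s_2)\ge0.\qquad\square$$

**PROPOSITION 2.2.** *Suppose also that $V=\varepsilon|x|^2/2+\sum_e\chi(t_e)+\text{an affine function}$, where $t_e=\alpha_e\cdot x$ and $\chi$ is smooth and convex with $\chi',\chi''$ bounded. For real $c_e$ let $Q=\sum_ec_et_e\chi'(t_e)$. The squared $L^2$ distance from $Q$ to the affine functions is at most*
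$$\kappa=\sum_ec_e^2\,\mathbb E\big[t_e\chi'(t_e)+t_e^2\chi''(t_e)\big].$$

PROOF. Drop the index $e$ for a moment. Integration by parts gives
$$\mathbb E[f\,t\chi']=\mathbb E[\chi''\,\alpha^TW\alpha]+\mathbb E[t\chi''\,\alpha\cdot Z],\qquad \mathbb E[\chi''\,\alpha^T\tau\alpha]=\mathbb E[t\chi'].$$
Also $(\alpha^TW\alpha)^2\le(\alpha^T\tau\alpha)(\alpha^TWGW\alpha)$ and $\sum_e\chi''(t_e)\alpha_e\alpha_e^T\preceq H$. The Cauchy–Schwarz inequality and Proposition 2.1 now give $(\mathbb EfQ)^2\le\kappa\,\mathbb Ef^2$.

It remains to show that any $w\in L^2$ orthogonal to all the functions $f$ is affine. The metric $G\succeq\varepsilon I$ is complete, so every power of its weighted Laplacian $\mathcal A$ is essentially self-adjoint on $C_c^\infty$ [Chernoff (1973)]. Thus $C_c^\infty$ is a core for $\mathcal A(\mathcal A-1)$, and $w$ lies in the kernel of this operator. Choose $u_r\in C_c^\infty$ with $u_r\to w$ and $f_r\to0$ in $L^2$. Then
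$$\mathbb E\operatorname{tr}(\tau D^2u_r)^2=\mathbb E\,u_rf_r\to0,$$
so $D^2w=0$ as a distribution. $\square$

For $\beta\in\mathbb R^m$ let $K(\beta)=\{x:-a_e\cdot x\le \exp\beta_e\text{ for all }e\}$.

**PROPOSITION 2.3.** *The function $\Phi(\beta)=\min_\theta\log\int_{K(\beta)}e^{\theta\cdot x}dx$ is concave.*

PROOF. Let $\chi(t)=\log(1+e^{q(t-1)})$ and $t_e=-\exp(-\beta_e)\,a_e\cdot x$, and put
$$\Phi_q(\beta)=\min_\theta\log\int\exp\Big(\theta\cdot x-\frac{|x|^2}{2q}-\sum_e\chi(t_e)\Big)dx .$$
At the minimizing $\theta$ the normalized integrand has mean zero. Under this density, the second derivative of $\Phi_q$ in the direction $(c_e)$ is
$$\operatorname{Var}Q-\operatorname{Cov}(Q,x)\operatorname{Cov}(x)^{-1}\operatorname{Cov}(x,Q)-\kappa,$$
which is nonpositive by Proposition 2.2.

Let $q\to\infty$. The integrals converge by dominated convergence, since $\sum_e\chi(t_e)\ge q(\max_et_e-1)_+$. Their logarithms are convex in $\theta$, and the limit is coercive because $0$ is interior to $K(\beta)$. Hence $\Phi_q\to\Phi$. $\square$

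PROOF OF THEOREM 2. Move the origin to the centroid, so that $K=K(\beta^0)$ with $\beta_e^0=\log h_e$. Let $z_e$ be the centroid of facet $e$. Since $\rho_e$ is the area of that facet divided by $|a_e|\operatorname{vol}K$, the divergence theorem gives
$$\sum_e\rho_ea_e=0,\qquad -\sum_e\rho_ez_ea_e^T=I,\qquad\sum_ep_e=n. \tag{2.2}$$

We have $\Phi(\beta)\le\log\operatorname{vol}K(\beta)$, with equality at $\beta^0$, where the right side has gradient $(p_e)$. By concavity,
$$\Phi(\beta)\le\log\operatorname{vol}K+\sum_ep_e(\beta_e-\beta_e^0).$$
For $z$ interior to $K$ take $\beta_e=\log g_e(z)$, so that $K(\beta)=K-z$. This gives
$$\sup_\theta\big(\theta\cdot z-\log\mathbb Ee^{\theta\cdot X}\big)\ge-\sum_ep_e\log\Big(1+\frac{a_e\cdot z}{h_e}\Big).$$
To second order at $z=0$ the two sides are $z^T\Gamma^{-1}z/2$ and $z^TL_*z/2$. This proves the first inequality.

For the second, choose coordinates with $\Gamma=I$. By (2.2), for all $\zeta$ and $\theta$,
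$$(\zeta\cdot\theta)^2\le\Big(\sum_ep_e(z_e\cdot\zeta)^2\Big)\,\theta^TL_*\theta .$$
Hence $L_*^{-1}\preceq\sum_ep_ez_ez_e^T$. The cone from the origin over facet $e$ has probability $p_e/n$ and centroid $\frac n{n+1}z_e$. Exponential tails therefore give $|z_e|\le C\log(2n/p_e)$, and
$$\operatorname{tr}L_*^{-1}\le C\sum_ep_e\log^2(2n/p_e)\le Cn\log^2m.\qquad\square$$

## 3. The step distribution

Return to the order polytope. Say that numbers $\hat h_e,\hat\rho_e$ are *estimates of quality* $\beta\ge1$ if
$$h_e/4\le\hat h_e\le4h_e,\qquad 0\le\hat\rho_e\le2\rho_e,\qquad\rho_e\le2\hat\rho_e+\beta/m .$$
Section 6 produces estimates with $\beta=1$ from cruder ones.

**PROPOSITION 3.1.** *From estimates of quality $\beta$ one can compute, in time $\tilde O(n^3)$, a matrix $L=\sum_ew_ea_ea_e^T$ with $w_e>0$, with eigenvalues in $[n^{-C},n^C]$, and with*
$$c\beta^{-1}L_*\preceq L\preceq C\Gamma^{-1},\qquad a_e^TL^{-1}a_e\le C\sqrt{\beta n}\,(\log m)\,h_e^2\quad\text{for all }e .$$

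PROOF. Let $L_0$ have weights $\hat\rho_e/\hat h_e+1/(m\hat h_e^2)$. Since $h_e\le1$ and $a_ea_e^T/h_e^2\preceq\Gamma^{-1}$, Theorem 2 gives $c\beta^{-1}L_*\preceq L_0\preceq C\Gamma^{-1}$. Every item is joined to the ground by a path, so $L_0\succeq cI/(mn^2)$.

Put $\omega=\sqrt{\beta n}\log m$ and start with $L=L_0$. While some $e$ has $a_e^TL^{-1}a_e>\omega\hat h_e^2$, add $1/(\omega\hat h_e^2)$ to $w_e$. Each addition at least doubles $\det L$. After $J$ additions, $N=L-L_0$ has $\operatorname{tr}(N\Gamma)\le CJ/\omega$. Using $\log(1+y)\le\sqrt y$ and the trace norm $\|\cdot\|_1$,
$$J\log2\le\|N^{1/2}L_0^{-1/2}\|_1\le\big(\operatorname{tr}(N\Gamma)\operatorname{tr}(L_0^{-1}\Gamma^{-1})\big)^{1/2}\le C\sqrt{J\omega}.$$
The last step uses the trace bound of Theorem 2. Thus $J\le C\omega$, so $\operatorname{tr}(N\Gamma)\le C$ and $L\preceq C\Gamma^{-1}$ throughout.

The eigenvalue bounds follow. They also show that $J\le Cn\log n$, and each addition is a rank-one update of $L^{-1}$. $\square$

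Next $L^{-1}$ is replaced by a covariance with a sparse factor. The columns of the factor are horizontal slices of Green functions.

**PROPOSITION 3.2.** *In time $\tilde O(n^3)$, with probability at least $1-e^{-A\ell}$ for any prescribed constant $A$, one can find a matrix $F$ with $n$ rows and $\tilde O(1)$ nonzero entries per row such that*
$$FF^T\succeq L^{-1},\qquad |F^Ta_e|^2\le C(\log n)\,a_e^TL^{-1}a_e\quad\text{for all }e.$$

PROOF. Let $t$ range over the $O(\log n)$ powers of two in $[n^{-C},2n^C]$, and put $R_t=(L+tI)^{-1}$. A check on eigenvalues gives
$$\tfrac15L^{-1}\preceq\sum_ttR_t^2\preceq4L^{-1}.$$
By the maximum principle, $tR_t$ has nonnegative entries and row sums at most $1$.

Fix $t$ and a column $\gamma=R_t(\cdot,w)$. Let $\alpha_0=0$ and $\alpha_j=2^{j-1}/(nt)$ for $1\le j\le J=1+\lceil\log_2n\rceil$. Then $\gamma$ is the sum of the slices
$$f_j=\min(\gamma,\alpha_j)-\min(\gamma,\alpha_{j-1}).$$
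Each slice is a nondecreasing 1-Lipschitz function of $\gamma$ that vanishes at zero. Comparing edge by edge,
$$f_j^TLf_j\le f_j^T(L+tI)\gamma=f_j(w)\le\alpha_j .$$
Hence $f_jf_j^T\preceq\alpha_jL^{-1}$.

Let $\bar\Sigma=\sum_{t,w,j}tf_jf_j^T$. The Cauchy–Schwarz inequality gives $\bar\Sigma\succeq L^{-1}/(5J)$. For fixed $t,w,e$ the numbers $a_e\cdot f_j$ have one sign, so $a_e^T\bar\Sigma a_e\le4a_e^TL^{-1}a_e$.

Keep each slice independently with probability $q=\min(1,\Lambda t\alpha_j)$, where $\Lambda$ is a large multiple of $J\ell$, and make $\sqrt{t/q}\,f_j$ a column of $F_0$. Then $\mathbb EF_0F_0^T=\bar\Sigma$, and every term with $q<1$ is at most $L^{-1}/\Lambda\preceq(5J/\Lambda)\bar\Sigma$. The matrix Chernoff bound [Tropp (2012)] gives $\bar\Sigma/2\preceq F_0F_0^T\preceq2\bar\Sigma$ with the required probability. Take $F=\sqrt{10J}\,F_0$.

For each $t$, the expected number of retained slices that are nonzero at item $u$ is at most
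$$\sum_w\Lambda t\big(\alpha_1+4R_t(u,w)\big)\le5\Lambda .$$
The scalar Chernoff bound finishes the proof. $\square$

Discard zero columns and multiply $F$ by a constant, so that $\Sigma=FF^T\succeq\Gamma$. Write $s_e=|F^Ta_e|$. Then
$$s_e=\tilde O\big((\beta n)^{1/4}\big)h_e,\qquad\sum_e\frac{\rho_e}{h_e}s_e^2=\tilde O(\beta n),\qquad\sum_e\rho_es_e=\tilde O(\sqrt\beta\,n). \tag{3.1}$$
The second bound holds because $\operatorname{tr}(L_*L^{-1})\le C\beta n$. The third follows from the second and $\sum_ep_e=n$.

A *step* of the walk is defined as follows. Draw a standard normal vector $\xi$, with one coordinate for each column of $F$, and a duration with density $2(T-t)/T^2$ on $[0,T]$. Move with velocity $F\xi$ for that duration. On meeting facet $e$, make the replacement
$$\xi\leftarrow\xi-2s_e^{-2}(a_e\cdot F\xi)\,F^Ta_e. \tag{3.2}$$
In the coordinates $\Sigma^{-1/2}x$ this is an ordinary billiard with standard normal velocity. In particular it is almost surely well defined and preserves $\mu$.

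## 4. The rate of convergence

Write $\mathcal H$ for differential entropy and $\mathcal W$ for quadratic Wasserstein distance in the norm $|\Sigma^{-1/2}x|$. The first proposition adapts to reflecting walls an argument developed for smooth potentials by Lu (2026), Monmarché and Wang (2026) and Mitra, Srinivasan, Wang and Wibisono (2026). For other recent uses of billiards in convex bodies see Liu, Peng, Stepin and Tang (2026).

**PROPOSITION 4.1.** *Let $\nu$ and $\nu'$ have bounded densities on $K$, and let $\nu^+$ be the law after one step from $\nu$. Then*
$$\mathcal H(\nu^+)\ge\tfrac23\mathcal H(\nu)+\tfrac13\mathcal H(\nu')-\frac{\mathcal W^2(\nu,\nu')}{3T^2}.$$

PROOF. Take coordinates with $\Sigma=I$. Let $(X_t,V_t)$, $t\in\mathbb R$, be the billiard started from $\nu$ with an independent standard normal velocity. Smooth it by setting
$$\tilde X_t=X_{t+\eta S}+\eta Y,\qquad\tilde V_t=V_{t+\eta S}.$$
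Here $S$ and $Y$ are independent of each other and of the path, $S$ has a smooth compactly supported density, and $Y$ has density proportional to $\exp(-\sqrt{1+|y|^2})$. Let $p_t$ be the density of $\tilde X_t$. Let $u$ and $\Theta$ be the conditional mean and covariance of $\tilde V_t$ given $\tilde X_t$. Then
$$\partial_tp+\operatorname{div}(pu)=0,\qquad p\,(\partial_tu+u\cdot\nabla u)=\mathbf f-\operatorname{div}(p\Theta),$$
where $\mathbf f$ is the expected measure of the velocity jumps, smoothed in the same way.

The expected total size of the jumps per unit time is bounded, because $\nu$ is at most a multiple of $\mu$. The translates of the density of $\eta Y$ by points of $K$ are mutually comparable and dominate their derivatives. Hence $u$, $\Theta$ and $\mathbf f/p$ are bounded, with bounded derivatives.

Put $w(t)=\mathcal W^2(p_t,\nu')/2$. Fix $t$, and let $\nabla\varphi$ be the optimal map from $p_t$ to $\nu'$, with $\varphi$ convex. If $\Psi_s$ is the flow of $u$ from time $t$ to time $t+s$, then
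$$w(t+s)\le\tfrac12\int|\Psi_s(x)-\nabla\varphi(x)|^2p_t\,dx,$$
with equality at $s=0$. The second derivative of the right side at $s=0$ is
$$\int p|u|^2+\int(x-\nabla\varphi)\cdot\mathbf f-\int(x-\nabla\varphi)\cdot\operatorname{div}(p\Theta). \tag{4.1}$$

A velocity jump at $y\in\partial K$ points along the inward normal. Its inner product with $y-\nabla\varphi(x)$ is nonpositive, since $\nabla\varphi(x)\in K$. So the middle term of (4.1) is at most $O(\eta)$.

Integrate the last term by parts and discard the singular part of $D^2\varphi$, which is positive semidefinite. Then use
$$\operatorname{tr}(\Theta D^2\varphi)\ge n+\log\det\Theta+\log\det D^2\varphi$$
and the identity $\int p\log\det D^2\varphi=\mathcal H(\nu')-\mathcal H(p_t)$ [McCann (1997)]. This bounds (4.1) by
$$\int p\,\big(|u|^2+\operatorname{tr}\Theta-n-\log\det\Theta\big)+\mathcal H(p_t)-\mathcal H(\nu')+O(\eta).$$

Speed is conserved, so $\int p(|u|^2+\operatorname{tr}\Theta)=n$. The billiard preserves joint entropy, smoothing does not lower it, and a normal law has the largest entropy for its covariance. Therefore
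$$\mathcal H(\nu)\le\mathcal H(p_t)+\tfrac12\int p\log\det\Theta .$$
Thus (4.1) is at most
$$q(t)=3\mathcal H(p_t)-2\mathcal H(\nu)-\mathcal H(\nu')+O(\eta).$$

Both $w$ and $q$ are continuous, and $w$ is touched from above at each $t$ by a function with second derivative at most $q(t)$. So $w''\le q$ as distributions, and
$$0\le w(T)+w(-T)\le2w(0)+\int_{-T}^T(T-|t|)\,q(t)\,dt .$$
By concavity, the mixture $T^{-2}\int(T-|t|)p_t\,dt$ has entropy at least the corresponding average of $\mathcal H(p_t)$. As $\eta\to0$ this mixture tends weakly to $\nu^+$, since $X_{-t}$ and $X_t$ have the same law. Second moments stay bounded, so entropy is upper semicontinuous. Finally $2w(0)\to\mathcal W^2(\nu,\nu')$. $\square$

The comparison law $\nu'$ will come from the stochastic localization of Eldan (2013). In coordinates where $X$ has mean zero and identity covariance, let $\theta_t=tX+B_t$, with $B$ an independent Brownian motion. Let $A_t=\operatorname{Cov}(X\mid\theta_t)$. The following estimate holds for every log-concave $X$ so normalized [see Klartag and Lehec (2025)]:
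$$\mathbb P\big(\|A_t\|\ge2\text{ for some }t\le t_0\big)\le e^{-c/t_0}\qquad\text{if }t_0\le c/\log^2n. \tag{4.2}$$
Write $I(\cdot\,;\cdot)$ for mutual information.

**PROPOSITION 4.2.** *For any constant $A$, take $T$ to be a large enough multiple of $\ell$. Let $X\sim\mu$, let $U$ take finitely many values, and let $X^+$ be obtained from $X$ by one step using fresh randomness. Then*
$$I(U;X^+)\le\tfrac{11}{12}I(U;X)+e^{-A\ell}.$$

PROOF. Put $t_0=32/T^2$, $i(t)=I(U;\theta_t)$ and
$$d_t=\mathbb E[X\mid\theta_t,U]-\mathbb E[X\mid\theta_t].$$
Since $i(t)=I(X;\theta_t)-I(X;\theta_t\mid U)$, the formula of Guo, Shamai and Verdú (2005) gives $i'(t)=\frac12\mathbb E|d_t|^2$. Also $d_t=\nabla\log f_U(\theta_t)$, where $f_u(\theta)=\mathbb P(U=u\mid\theta_t=\theta)/\mathbb P(U=u)$.

The process $\theta$ solves $d\theta_t=\mathbb E[X\mid\theta_t]\,dt+dB'_t$ for a Brownian motion $B'$, and its drift has Jacobian $A_t$. So the derivative of $\theta_t$ with respect to an earlier increment of $B'$ has norm at most $\mathcal J=\exp\int_0^{t_0}\|A_r\|dr$. Off the event in (4.2), $\mathcal J^2\le2$. In all cases $\|A_r\|\le\min(Cn^2,1/r)$, so $\mathcal J\le Cn^2$. Likewise $|d_t|\le Cn$.

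Apply the logarithmic Sobolev inequality on Wiener space [Gross (1975)] to $f_u(\theta_t)$ and average over $u$. For $t\le t_0$ this gives
$$i(t)\le\frac t2\,\mathbb E\Big[\mathcal J^2\,\mathbb E\big(|d_t|^2\mid\theta_t\big)\Big]\le2t\,i'(t)+\eta,\qquad\eta=Cn^6e^{-c/t_0}\le e^{-A\ell}.$$
Hence $(i(t)-\eta)/\sqrt t$ is nondecreasing. With $t_1=t_0/4$ we get $i(t_1)\le\frac12I(U;X)+\eta$.

Let $X'$ be a fresh draw from the law of $X$ given $\theta_{t_1}$. Let $\nu_U$ and $\nu_U'$ be the laws of $X$ and $X'$ given $U$. Then $I(U;X')\le i(t_1)$. The law of $X$ given $\theta_{t_1}$ is $t_1$-strongly log-concave, and $\Sigma\succeq\Gamma$. Talagrand's transport inequality [Otto and Villani (2000)] therefore gives
$$\mathbb E\,\mathcal W^2(\nu_U,\nu'_U)\le\frac2{t_1}I(U;X\mid\theta_{t_1})\le\frac{T^2}4I(U;X).$$
Apply Proposition 4.1 for each value of $U$. As $X$, $X'$ and $X^+$ are all uniform,
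$$I(U;X^+)\le\big(\tfrac23+\tfrac16+\tfrac1{12}\big)I(U;X)+\eta.\qquad\square$$

## 5. Finding the reflections

Call an event *negligible* if its probability is at most $e^{-A\ell}$, where $A$ can be made as large as desired by enlarging constants. In this section the walk starts from $\mu$ and takes $\tilde O(k)$ steps.

Within a step write $x(t)=x(0)+Fz(t)$, and store each $z_j$ as an affine function of time with slope $\xi_j$. Any gap and its derivative can then be evaluated in time $\tilde O(1)$, and the update (3.2) costs the same. The expected number of reflections per unit time is $\sum_e\rho_es_e/\sqrt{2\pi}$, which is controlled by (3.1). However, one reflection may change the velocity of every gap, so the next reflection cannot be found by recomputing them all.

We use kinetic tournaments [Basch, Guibas and Hershberger (1999)], inspected only as often as a speed limit requires. A *schedule* is a forest of binary trees of depth $\tilde O(1)$ whose leaves are the elements of $E$. It carries two kinds of *tests*:

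- at an internal node whose children have leaf sets $A$ and $B$, the function $\Delta=\min_Ag_e-\min_Bg_e$;
- at a root with leaf set $A$, also the function $\Delta=\min_Ag_e$.

Let $s_\Delta$ be a known upper bound for $|F^T(a_e-a_f)|$ over $e\in A$, $f\in B$ in the first case, and for $s_e$ over $e\in A$ in the second. Let $d_\Delta$ satisfy $\mathbb P(|\Delta(X)|\le y)\le d_\Delta y$ for all $y>0$.

**PROPOSITION 5.1.** *Off a negligible event the walk can be computed exactly, at expected cost $\tilde O\big(m+\sum_\Delta s_\Delta d_\Delta\big)$ per step.*

PROOF. Call the functions $g_e$ and $g_e-g_f$, $e\ne f$, *forms*. Take $\lambda=C\sqrt\ell$ and $\eta=e^{-C\ell}$. Two events are excluded.

The first is that some form $\phi$ at some time changes faster than $\lambda|F^T\nabla\phi|$. Let $\mathcal B$ be the set of $\xi$ for which this happens. Its normal measure is negligible. By stationarity, the expected number of reflections per unit time that lead into $\mathcal B$ is
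$$\sum_e\rho_e\,\mathbb E\big[(a_e\cdot F\xi)_+1_{\mathcal B}\big]\le\mathbb P(\mathcal B)^{1/2}\sum_e\rho_es_e .$$
So the first event is negligible.

The second is that two nonproportional forms are simultaneously at most $3\eta$ in modulus. This is the kind of event excluded in Section 6 of Matthews (1991). Forms have bounded integer coefficients and $\Gamma\succeq cn^{-2}I$. So at a fixed time, the probability that some such pair is at most $4\eta$ in modulus is at most $n^C\eta^2$. Off the first event it suffices to examine a grid of times with spacing $\eta/(\lambda n^C)$. The total probability is $\tilde O(kn^C\eta)$, which is negligible.

Each internal node stores which of its children has the smaller minimum. A test is evaluated by following these pointers. Inspect every test at the start of a step, and keep later inspections in a priority queue.

If an inspection finds $|\Delta|\ge\eta$, inspect again after time $|\Delta|/(2\lambda s_\Delta)$. No zero can occur before then.

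If it finds $|\Delta|<\eta$, inspect again after time $\eta/(\lambda s_\Delta)$. During this interval $|\Delta|\le2\eta$. By continuity, the forms that represent $\Delta$ in the interval are all proportional to one form $\phi$, and the only possible reflection is in $\{\phi=0\}$. Thus $\phi$ is affine in time until its first zero, and almost surely has no second zero in the interval. Compute this zero at once, and queue it if it falls in the interval.

When a zero is reached, perform the reflection if there is one. Then reset the pointers of the tests that vanish, from the leaves upward, by comparing derivatives. In this way every reflection and every change of pointer is found, at cost $\tilde O(1)$ per inspection.

Between consecutive inspections of $\Delta$, the integral of $\lambda s_\Delta/\max(|\Delta|,\eta)$ is at least $1/3$. The position is uniform at each time, and $|\Delta|\le1$, so
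$$\mathbb E\big[1/\max(|\Delta|,\eta)\big]\le d_\Delta\big(1+\log(1/\eta)\big).$$
The bound follows. $\square$

The simplest schedule makes every edge a root, with $s_\Delta=s_e$ and $d_\Delta=1/h_e$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_e\frac{s_e}{h_e}=\tilde O\big(m(\beta n)^{1/4}\big)\qquad\text{and}\qquad\sum_e\frac{s_e}{h_e}=\tilde O\Big(\big(\beta n\textstyle\sum_ep_e^{-1}\big)^{1/2}\Big). \tag{5.1}$$
These will give cases (b) and (c) of Theorem 1. For case (a), edges that move together are grouped.

**PROPOSITION 5.2.** *In case (a) one can construct, in time $\tilde O(n^3)$, a random schedule with $\mathbb E\sum_\Delta s_\Delta d_\Delta=\tilde O(\sqrt\beta\,M)$.*

PROOF. Merge $\hat0$ and $\hat1$ into one vertex $o$, whose row of $F$ is zero. The resulting graph is connected, and its simple minors have at most $D+1$ edges per vertex. Give its vertices the Euclidean metric of the rows of $F$. Edge $e$ then has length $s_e$, and the diameter is at most $n^C$.

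For a vertex set $S$, let $\rho(\partial S)$ be the sum of $\rho_e$ over edges with exactly one end in $S$. To *raise $S$ by $t$* means to add $t$ to its coordinates or, if $o\in S$, to subtract $t$ from all the others. Suppose that raising $S$ by $t$ always adds $t$ to $\Delta$, or always subtracts $t$. Then
$$\mathbb P(|\Delta(X)|\le y)\le y\,\rho(\partial S). \tag{5.2}$$
Indeed, each line in this direction meets the event in an interval of $t$-length at most $2y$. The lines that meet $K$ have total measure $\frac12\rho(\partial S)\operatorname{vol}K$, since each crosses the boundary twice.

*Partitions.* Put $\kappa=\exp\sqrt{\log n\log2D}$ and $r_j=\kappa^j/n^2$. Choose $J\le C\sqrt{\log n/\log2D}$, $J\ge1$, so that $r_J$ exceeds the diameter. Any metric on $n+1$ points has a random partition into sets of diameter at most $r$ that separates points at distance $s$ with probability at most $C(\log n)s/r$ [see Fakcharoenphol, Rao and Talwar (2004)]. Draw one for each $r_j$, $0<j<J$.

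For $0<j<J$, let $\mathcal P_j$ consist of the connected components of the parts of the common refinement of the partitions at levels $j$ and above. Let $\mathcal P_0$ consist of singletons, and let $\mathcal P_J$ have one part. These partitions are nested. By (3.1) and $\sum_e\rho_e\le n(n+1)$,
$$\mathbb E\sum_{j<J}r_j\sum_{S\in\mathcal P_j}\rho(\partial S)=\tilde O(\sqrt\beta\,n). \tag{5.3}$$

*Classes.* Contract the parts of $\mathcal P_j$ and remove loops and repeated edges. The result is a minor, so it is $2(D+1)$-degenerate. Its edges can therefore be split into at most $2(D+1)$ forests, and so into at most $4(D+1)$ forests of stars. Each edge of a star forest has a designated *leaf* end, which meets no other edge of that forest.

If $\mathcal P_j$ cuts $e$, the color of $e$ at level $j$ records the star forest containing its image, and whether the leaf contains the upper or the lower end of $e$. Otherwise the color is $0$. A *class* consists of all edges with a given sequence of colors. There are at most $(17D)^J$ classes.

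*The schedule for one class.* The edges of a class are cut at exactly the levels $0,\dots,j_0$, for some $j_0<J$. For $j\le j_0$, group them into *bundles* according to their leaf part at level $j$. The edges of a bundle have their lower ends in one part and their upper ends in one part. So bundles are nested, and those at level $0$ are single edges.

Raising the leaf part $S(b)$ of a bundle $b$ by $t$ changes every gap in $b$ by $\pm t$, with a sign that depends only on the class and the level. It changes no other gap of the class.

Join the level-$j$ bundles within each level-$(j+1)$ bundle by a balanced binary tree. At a node of this tree take $s_\Delta=2r_{j+1}$. By (5.2) we may take $d_\Delta=\sum_b\rho(\partial S(b))$, summed over the level-$j$ bundles under one child of the node. The bundles $b$ at level $j_0$ are the roots. For their root tests take $s_\Delta=r_{j_0+1}$ and $d_\Delta=\rho(\partial S(b))$.

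Each bundle is counted $O(\log m)$ times, and distinct bundles at one level have distinct leaf parts. So a class contributes at most $C\kappa\log m$ times the sum in (5.3). Finally, $\kappa(17D)^J\le\exp(C\sqrt{\log n\log2D})$. $\square$

## 6. The generator

PROOF OF THEOREM 1. Suppose first that estimates of quality $\beta$ are available. Construct $F$ and the schedule. Obtain a starting point by drawing one linear extension with the algorithm of Bubley and Dyer (1999) and assigning sorted uniform numbers to the items in that order. This costs $\tilde O(n^3)$, and off a negligible event the point may be taken to be exactly uniform.

Run the walk, and output the order of the coordinates after every $C\ell$ steps. Each output is uniform. Let $U$ be the list of outputs so far, so that $I(U;X)\le k\log n!$. By Proposition 4.2, the mutual information between $U$ and the next output is at most $13e^{-A\ell}$. The sum of these informations is the relative entropy of the $k$ outputs with respect to independent uniform ones. By Pinsker's inequality, the variation distance is negligible.

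By Propositions 5.1 and 5.2 and (5.1), the expected cost off a negligible event is
$$\tilde O\big(n^3+k\sqrt\beta\,M\big) \tag{6.1}$$
in each of the three cases.

It remains to obtain the estimates. Let $\hat h_e$ be the median of $g_e$ over $C\ell$ independent starting points. The events $g_e<h_e/4$ and $g_e>4h_e$ each have probability at most $1/4$, so these estimates are adequate off a negligible event.

The $\rho_e$ are learned from the generator itself. Suppose $N$ independent uniform extensions are available, and the ends of $e$ are consecutive in $N_e$ of them. Put $\hat\rho_e=nN_e/N$ if $N_e\ge C\ell$, and $\hat\rho_e=0$ otherwise. By Chernoff's bound, off a negligible event these estimates have quality
$$\beta=\max(1,\,2C\ell mn/N).$$
Use them to generate $2N$ new extensions, at cost $\tilde O(n^3+N\sqrt\beta M)$ by (6.1). Begin with $N=1$ and repeat until $\beta=1$. There are $\tilde O(1)$ rounds, each costing $\tilde O(n^3+mnM)$. A last run with $\beta=1$ produces the $k$ outputs.

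Choose the constants so that all the exceptional probabilities and variation distances sum to at most $e^{-A\ell}$. Stop with arbitrary linear extensions if the running time ever exceeds $e^{A\ell}$. The exceptional events then add at most $1$ to the expected time. By Markov's inequality, for large $A$ the total error, including that due to stopping, is at most $\delta$. $\square$

## References

BARLOW, R. and PROSCHAN, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

BASCH, J., GUIBAS, L. and HERSHBERGER, J. (1999). Data structures for mobile data. *J. Algorithms* **31**.

BUBLEY, R. and DYER, M. (1999). Faster random generation of linear extensions. *Discrete Math.* **201**.

CHERNOFF, P. (1973). Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* **12**.

CORDERO-ERAUSQUIN, D. and KLARTAG, B. (2015). Moment measures. *J. Funct. Anal.* **268**.

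ELDAN, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**.

FAKCHAROENPHOL, J., RAO, S. and TALWAR, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* **69**.

FATHI, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47**.

GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**.

GRYAZINA, E. and POLYAK, B. (2014). Random sampling: billiard walk algorithm. *European J. Oper. Res.* **238**.

GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**.

HUBER, M. (2006). Fast perfect sampling from linear extensions. *Discrete Math.* **306**.

KLARTAG, B. (2014). Logarithmically-concave moment measures I. *Lecture Notes in Math.* **2116**.

KLARTAG, B. and LEHEC, J. (2025). Isoperimetric inequalities in high-dimensional convex sets. *Bull. Amer. Math. Soc.* **62**.

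LIU, Y. P., PENG, R., STEPIN, A. and TANG, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**.

LU, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

LUTWAK, E., YANG, D. and ZHANG, G. (2002). The Cramer–Rao inequality for star bodies. *Duke Math. J.* **112**.

MATTHEWS, P. (1991). Generating a random linear extension of a partial order. *Ann. Probab.* **19** 1367–1392.

McCANN, R. (1997). A convexity principle for interacting gases. *Adv. Math.* **128**.

MITRA, S., SRINIVASAN, V., WANG, X. and WIBISONO, A. (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.

MONMARCHÉ, P. and WANG, L. (2026). On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086.

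OPENAI (2026). Preprint on the logarithmic Brunn–Minkowski conjecture. Cited from memory; no result of it is assumed.

OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**.

STANLEY, R. (1986). Two poset polytopes. *Discrete Comput. Geom.* **1**.

TROPP, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

WANG, H. (2026). Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.
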